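# Synthetic Controls with Multiple Outcomes: Optimal Bias Without an Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** With several outcomes, synthetic control weights are usually fit to their concatenation or to a pre-specified index. We determine how small the bias can be when no index is specified. Consider a linear factor model with common oracle weights and sub-Gaussian errors that have unknown variances and are independent across $T_0$ pre-treatment periods and $K$ outcomes. For a fixed number of donors and bounded extrapolation, the minimax bias has order $(1+T_0K\rho)^{-1/4}$. Here $\rho$ measures the co-movement of the latent series and ranges from zero to a universal constant. The rate is attained by tuning-free weights that make the pre-treatment gaps uncorrelated across outcomes. These weights require neither strong loadings nor knowledge of the outcomes' signs. If the errors are also identically distributed over time, the same statistic gives finite-sample confidence sets for the weights.

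*Key words:* synthetic control, multiple outcomes, linear factor model, minimax rate.

*JEL codes:* C13, C21, C23.

## 1 Introduction

Synthetic control weights are chosen to reproduce a treated unit's pre-treatment outcomes (Abadie et al., 2010). When outcomes are noisy and the donor pool is fixed, the best-fitting weights generally fail to reproduce the unit's factor loadings, however long the panel (Ferman and Pinto, 2021). Sun, Ben-Michael and Feller (2023; henceforth SBF) ask whether several outcomes with shared loadings can repair this. They bound the bias by $O(1)$ for weights fit to the concatenated outcomes and by $O(K^{-1/2})$ for weights fit to their average.

Three questions remain. Averaging requires an index in which the latent signals do not cancel, and SBF leave open how to learn one. The bound for the average does not vanish when there are few outcomes. And no lower bound says how much the additional outcomes could help.

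This paper addresses all three in the model of SBF, where errors are independent across periods and outcomes. In that model, gaps at the oracle weights need not be small, but they are unrelated across outcomes. We therefore minimize an unbiased measure of the cross-outcome covariance of the gaps, plus a small penalty. We call the result the *decorrelated weights*.

Our main result concerns a fixed number of donors and bounded post-treatment factors. The bias of the decorrelated weights is then at most of order

$$(1+T_0K\rho)^{-1/4},$$

where $\rho$ is roughly the average squared correlation between two outcomes' latent series. For $\rho$ up to a universal constant, no weights computed from pre-treatment data have a smaller worst-case order. The worst-case bias can therefore be removed if and only if $T_0K\rho\to\infty$. For fixed $\rho>0$, two outcomes suffice in a long panel, and four periods suffice with many outcomes.

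The result also shows when an index matters. For fixed $\rho>0$ and $K\ll T_0$, our bound improves on that of SBF even if they are given the best index. For $K\gg T_0$, knowing the outcomes' signs gives an advantage that no data-driven index can recover in the worst case.

We also show that subgradient descent reaches the optimal rate despite the nonconvex objective. Further results cover permutation inference, a faster rate for treated units well inside the donors' convex hull, and dependent errors.

**Related literature.** The closest work is SBF. Tian et al. (2023) obtain a $(T_0K)^{-1/2}$ bound assuming perfect pre-treatment fit. Shi et al. (2021) and Fry (2024) remove the bias by using excluded units as instruments. This requires those units to load on all factors and to have errors unrelated to those of the other units. Fry also remarks that other outcomes could serve as instruments. Ferman (2021) and Hirshberg (2021) rely on many donors with diffuse weights. Bordino et al. (2026) give locally minimax spectral estimators for multilayer panels with i.i.d. Gaussian errors under a signal-to-noise condition. Zhu (2019) studies the limits that weak factors impose in a single panel. Our main upper bound allows arbitrarily weak loadings, two donors, and arbitrary dependence across units.

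Several tools are borrowed. Our statistic is of the type used to test covariance matrices (Chen et al., 2010), and its projection form is the U-centering of Székely and Rizzo (2014). It is related to the four-cycle statistics of Jin et al. (2021) and Brennan et al. (2021). We use it as an estimation criterion, which requires uniform control at every signal strength. Part of our lower bound adapts the one-spike-at-a-time argument of Brennan et al. (2022) to rectangular matrices.

## 2 Preliminaries

We observe $K\ge2$ outcomes for $N\ge3$ units over $T=T_0+1$ periods, with $T_0\ge4$. Only unit 1 is treated, and only in period $T$. Write $n=T_0K$ and $m=\max(T_0,K)$. Let $\Delta$ be the simplex of donor weights $\gamma=(\gamma_2,\dots,\gamma_N)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

**Assumption 1 (Factor model).** The untreated outcomes are
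$$Y_{itk}(0)=\alpha_{ik}+\beta_{tk}+\phi_i\cdot\mu_{tk}+\varepsilon_{itk},\qquad \phi_i,\mu_{tk}\in\mathbb R^r,$$
and only the errors are random. The vectors $(\varepsilon_{itk})_{i\le N}$ have mean zero and are independent across cells $(t,k)$. Each error satisfies $\mathbb P(|\varepsilon_{itk}|\ge u)\le2e^{-u^2/2\sigma^2}$.

Error variances may differ across units, periods and outcomes. Absorbing means into $\alpha_{ik}$, we normalize $\sum_{t\le T_0}\mu_{tk}=0$.

**Assumption 2 (Oracle weights).** Some $\gamma^*\in\Delta$ satisfies $\phi_1=\sum_i\gamma_i^*\phi_i$.

A dot denotes subtraction of the pre-treatment mean. As in SBF, the counterfactual is estimated by $\bar Y_{1\cdot k}+\sum_i\gamma_i\dot Y_{iTk}$. For weights summing to one, its error is the sum of the noise $\dot\varepsilon_{1Tk}-\sum_i\gamma_i\dot\varepsilon_{iTk}$ and
$$\mathrm{Bias}_k(\gamma)=x(\gamma)\cdot\mu_{Tk},\qquad x(\gamma)=\phi_1-\sum_i\gamma_i\phi_i .$$
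Our results concern this second term.

Collect the pre-treatment gaps in a $T_0\times K$ matrix with centered columns:
$$G(\gamma)_{tk}=\dot Y_{1tk}-\sum_i\gamma_i\dot Y_{itk}.$$
Then $G(\gamma)=A(\gamma)+E(\gamma)$, where $A(\gamma)_{tk}=x(\gamma)\cdot\mu_{tk}$ is the *latent gap* and $E(\gamma)$ is noise. On $\Delta$ we can write $G(\gamma)=\sum_i\gamma_iG^i$ and $A(\gamma)=\sum_i\gamma_iA^i$, where $G^i$ and $A^i$ are the gaps for donor $i$ alone.

We write $G_k$ for column $k$ of $G$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_{op}$, and
$$\|G\|_4^4=\frac1n\sum_{t,k}G_{tk}^4,\qquad \|G\|_\diamond^4=\frac1{n^2}\operatorname{tr}\big[(G'G)^2\big].$$

## 3 Pooling Outcomes Without an Index: Identification

### 3.1 A measure of imbalance that noise does not inflate

The expectation of a least squares objective includes the variance of $E(\gamma)$, which depends on $\gamma$. This pulls the minimizer away from $\gamma^*$. Averaging outcomes shrinks the variance term, and the following statistic eliminates it. For centered $a,b\in\mathbb R^{T_0}$, let
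$$h(a,b)=\langle a,b\rangle^2-\frac{T_0}{T_0-2}\sum_ta_t^2b_t^2+\frac{\|a\|^2\|b\|^2}{(T_0-1)(T_0-2)},$$
and define
$$Q(G)=\frac1D\sum_{k\ne l}h(G_k,G_l),\qquad D=K(K-1)T_0(T_0-3).$$
Thus $Q$ averages, over pairs of distinct outcomes, the usual unbiased estimator of a squared covariance. Reversing the sign of an outcome leaves it unchanged.

**Proposition 1 (Unbiased imbalance).** Under Assumption 1, $\mathbb E\,Q(G(\gamma))=Q(A(\gamma))$ for every fixed $\gamma\in\Delta$.

The statistic detects a mismatch in loadings to the extent that the mismatch moves the outcomes together. The next assumption quantifies this.

**Assumption 3 (Co-movement and extrapolation).** There are $\rho\ge0$ and $B<\infty$ such that, for all $\gamma\in\Delta$,
$$|Q(A(\gamma))|\ge\rho\,\|A(\gamma)\|_4^4,\qquad \max_k|\mathrm{Bias}_k(\gamma)|\le B\,\|A(\gamma)\|_4 .$$

The first inequality always holds with $\rho=0$. The second rules out a factor that appears only after treatment. Both are homogeneous in $x(\gamma)$, so neither restricts the size of the loadings.

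### 3.2 Interpretation for linear factor models

SBF require the averaged factors to be nondegenerate. When $T_0$ and $K$ are large, the existence of any such index implies co-movement.

**Proposition 2 (An unknown index suffices).** Suppose $\|\mu_{tk}\|\le M$ for all $t\le T$ and all $k$. Suppose that, for some $w$ with $\|w\|^2=K$, the index $\bar\mu_t=K^{-1}\sum_kw_k\mu_{tk}$ satisfies $T_0^{-1}\sum_{t\le T_0}\bar\mu_t\bar\mu_t'\succeq\xi I$ with $\xi>0$. Then Assumption 3 holds with
$$B=\frac M{\sqrt\xi},\qquad \rho=\Big(\frac{\xi^2}{M^4}-\frac1K-\frac2{T_0}\Big)_+ .$$

**Example 1 (Repeated measurements with unknown signs).** Let $r=1$ and $\mu_{tk}=a_tb_k$ with $b_k=\pm1$. The simple average may contain no signal. Yet for every $K\ge2$ we may take $\rho=(1/\mathrm{kurt}(a)-2/T_0)_+$, where $\mathrm{kurt}(a)=T_0\sum_ta_t^4/\|a\|^4$. Short panels also work: $a=(1,1,-1,-1)$ gives $\rho=8/3$ by direct calculation.

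**Example 2 (Shared and outcome-specific movements).** Let $r=1$, and let the pre-treatment factor matrix $\mu$ be the column-centered version of
$$\tilde\mu=\sum_{f=1}^d\lambda_fa_fb_f'+\Big(1-\sum_f\lambda_f^2\Big)^{1/2}Z,\qquad \lambda_f\ge0,\quad\sum_f\lambda_f^2\le1. \tag{1}$$
The entries of $a_f\in\mathbb R^{T_0}$ and $b_f\in\mathbb R^K$ are uniform on $[-\sqrt3,\sqrt3]$, those of $Z$ are standard normal, and all are independent. Theorem 2 shows that the relevant value of $\rho$ is of order $\sum_f\lambda_f^4$. With $d$ components of size $\lambda_f=d^{-1/2}$, this is $1/d$.

## 4 Pooling Outcomes Without an Index: Estimation

### 4.1 Decorrelated weights

Define
$$R(G)=\frac1n\Big(\|G\|_4^4+\frac{\|G\|_{op}^4}{m^2}\Big),\qquad q(G)=\big(|Q(G)|+R(G)\big)^{1/4},$$
and let
$$\hat\gamma\in\arg\min_{\gamma\in\Delta}q(G(\gamma)).$$
The first part of the penalty $R$ measures concatenated imbalance. The second measures the largest imbalance over all indices. The penalty is as small as the sampling error of $Q$ at the oracle weights, yet large enough to control that error everywhere else. The estimator does not use $\sigma$, $r$, $\rho$ or $B$.

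### 4.2 Main result: Matching bias bounds

For $\delta\in(0,1)$, put $\Lambda=r^3+\log(N/\delta)$ and $\eta=\sigma\sqrt\Lambda\,n^{-1/4}$.

**Theorem 1 (Upper bound).** Under Assumption 1, with probability at least $1-\delta$,
$$\sup_{\gamma\in\Delta}\big|q(G(\gamma))-q(A(\gamma))\big|\le C\eta. \tag{2}$$
If Assumptions 2 and 3 also hold, then on the same event
$$\max_k|\mathrm{Bias}_k(\hat\gamma)|\le\frac{CB\sigma\sqrt\Lambda}{(1+T_0K\rho)^{1/4}}. \tag{3}$$
Under Assumption 2 and the conditions of Proposition 2, the bias is also at most $CM\sigma\{\Lambda/(\xi\min(T_0,K))\}^{1/2}$.

Inequality (2) does not require oracle weights. It says that observed and latent imbalance agree up to order $(T_0K)^{-1/4}$, whatever the factors and loadings.

**Theorem 2 (Lower bound).** There is a universal $c_0>0$ with the following property. Let $\tilde\gamma$ be any rule that maps pre-treatment data to weights summing to one. The weights may be negative or randomized.

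(i) For each $N\ge3$ there is $c_N>0$, depending only on $N$, such that the following holds for all $T_0\ge4$, $K\ge2$, $B,\sigma>0$ and $\rho\in[0,c_0]$. Some model satisfying Assumptions 1–3, with $r\le N-2$ and mutually independent Gaussian errors, has
$$\mathbb P\Big(\min_k|\mathrm{Bias}_k(\tilde\gamma)|\ge\frac{c_NB\sigma}{(1+T_0K\rho)^{1/4}}\Big)\ge0.45 .$$

(ii) Let $N=3$. Draw the factor from (1) with any $\lambda$, and set $\mu_{Tk}=B\|\mu\|_4$. With probability at least $0.97$, Assumption 3 holds with $\rho=c_0\sum_f\lambda_f^4$. There are also loadings, fixed effects and independent Gaussian errors satisfying Assumptions 1 and 2 for which
$$\mathbb P\Big(\min_k|\mathrm{Bias}_k(\tilde\gamma)|\ge\frac{cB\sigma}{(1+T_0K\sum_f\lambda_f^4)^{1/4}}\Big)\ge0.45,$$
where the probability includes the draw of the factor. The same holds when $d=\lambda_1=1$ and $b_1$ consists of independent random signs.

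Only the span of the vectors $\phi_1-\phi_i$ matters, so we may always take $r\le N-1$ in Theorem 1. For fixed $N$, the two theorems therefore identify the minimax order of the bias. Part (ii) shows that the rate is not driven by one unusual factor structure. With two donors it is sharp for every spectrum $\lambda$ in (1), even for an analyst who knows $\lambda$.

| Weights | Information used | Order of bias |
|---|---|---|
| Separate or concatenated (SBF) | none | at most $1$ |
| Averaged (SBF) | a valid index | at most $K^{-1/2}$ |
| Decorrelated | none | at most $(1+T_0K\rho)^{-1/4}$ |
| Any weights, worst case | $\sigma$, $B$, $\rho\le c_0$ | at least $(1+T_0K\rho)^{-1/4}$ |

*Table 1. Bias bounds with $N$, $\sigma$ and the constants describing factor size held fixed.*

For fixed $\rho>0$, the rates $(T_0K)^{-1/4}$ and $K^{-1/2}$ cross at $K\asymp T_0$. When $K\le T_0$, the last claim of Theorem 1 gives the $K^{-1/2}$ rate for every valid index at once. When $K\gg T_0$, consider repeated measurements with unknown signs. Averaging with the correct signs has bias $O(K^{-1/2})$. By the last claim of Theorem 2, an index learned from the data, by principal components or otherwise, cannot improve on $(T_0K)^{-1/4}$ in the worst case.

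### 4.3 Computation

The objective is not convex. However, wherever it exceeds the noise level, its subgradient points away from the oracle weights. Define
$$g_i(\gamma)=\big\langle \operatorname{sign}(Q(G))\nabla Q(G)+V,\ G^i\big\rangle,\qquad G=G(\gamma),\quad V\in\partial R(G).$$

**Proposition 3 (Subgradient descent suffices).** Under Assumptions 1 and 2, on the event of Theorem 1,
$$\langle g(\gamma),\gamma-\gamma^*\rangle\ge\tfrac12q(G(\gamma))^4-C\eta^4\qquad\text{for all }\gamma\in\Delta. \tag{4}$$
Let $\hat U=\max_{i,t,k}|G^i_{tk}|$. From any starting point in $\Delta$, take $J\ge Nn^2(\hat U/\sigma)^8$ projected subgradient steps of size $(\hat U^4\sqrt{NJ})^{-1}$. Under Assumption 3, the iterate with the smallest objective satisfies (3).

### 4.4 Inference

For each $\gamma$, permute the periods independently within each column of $G(\gamma)$. Let $p(\gamma)$ be the fraction of these permutations for which $|Q|$ is at least its observed value. Define $\hat\Gamma=\{\gamma\in\Delta:p(\gamma)>\delta\}$.

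**Theorem 3 (Confidence set for the weights).** Suppose Assumption 1 holds.

(i) Suppose Assumption 2 holds and, for each $k$, the error vectors are identically distributed over time. Then $\mathbb P(\gamma^*\in\hat\Gamma)\ge1-\delta$.

(ii) Suppose Assumption 3 holds with $\rho\ge1/m$ and $n\rho\ge C\delta^{-1/2}$, for a large enough universal $C$. Then, with probability at least $1-\delta$, every $\gamma\in\hat\Gamma$ satisfies
$$\max_k|\mathrm{Bias}_k(\gamma)|\le C\delta^{-1/8}B\sigma\sqrt\Lambda\,(T_0K\rho)^{-1/4}.$$

Coverage holds at every sample size and for arbitrary factor paths. Under the error conditions in (i), rejecting when $\hat\Gamma$ is empty is a level-$\delta$ test that common oracle weights exist.

The set also yields tests of a hypothesized vector of effects. Subtract the effects, and compute a $p$-value for each $\gamma$ by permuting all $T$ gaps within outcomes. Reject if all these $p$-values on $\hat\Gamma$ are at most $\delta'$. Under (i), a union bound shows that the size is at most $\delta+\delta'$ (Berger and Boos, 1994).

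### 4.5 Interior treated units and dependent errors

The models in Theorem 2 have weak loadings. If the treated unit lies well inside the donors' convex hull, the rate that Tian et al. (2023) derive under perfect fit is available without perfect fit or an index.

Let $Q[\cdot,\cdot,\cdot,\cdot]$ be the symmetric four-linear form with $Q[G,G,G,G]=Q(G)$. In the manner of the Dantzig selector (Candès and Tao, 2007), let $\hat\gamma^{lp}$ solve the linear program
$$\min_{\gamma\in\Delta}\ \max_{i_1,i_2,i_3}\big|Q[G^{i_1},G^{i_2},G^{i_3},G(\gamma)]\big|.$$

**Proposition 4 (Interior treated units).** Suppose Assumptions 1 and 3 hold with $\rho>0$, and $|A^i_{tk}|\le U$ for all $i,t,k$. Suppose that, for some $\kappa>0$, every $A\in\operatorname{span}\{A^i\}$ with $\|A\|_4\le\kappa$ equals $A(\gamma)$ for some $\gamma\in\Delta$. Put $\bar\sigma=\sigma\sqrt{\log(N/\delta)}$. Then, with probability at least $1-\delta$,
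$$\max_k|\mathrm{Bias}_k(\hat\gamma^{lp})|\le\frac{CB(U+\bar\sigma)^3}{\kappa^3\rho}\cdot\frac{\bar\sigma}{\sqrt{T_0K}}.$$

The decorrelated weights also keep a guarantee when independence fails. Let $\varepsilon_i$ be the matrix of unit $i$'s pre-treatment errors.

**Proposition 5 (Arbitrary errors).** Suppose the outcome equation of Assumption 1 holds with unrestricted errors. Suppose Assumptions 2 and 3 hold with $\rho\ge1/\min(T_0,K)$. Then
$$\max_k|\mathrm{Bias}_k(\hat\gamma)|\le CB\rho^{-1/4}\max_i\|\varepsilon_i\|_\diamond .$$

For example, if $\max_i\|\varepsilon_i\|_{op}=O_p(\sqrt m)$ and $B$ is fixed, the bias is $O_p(\{\rho\min(T_0,K)\}^{-1/4})$.

## 5 Conclusion

With a fixed donor pool, unknown error variances and no index, the worst-case value of additional outcomes is governed by $T_0K\rho$. Outcomes help to the extent that their latent series move together, in either direction. Weights that decorrelate the gaps attain the resulting rate.

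Several limits remain. The dependence on $N$ and $r$ is not shown to be sharp, and we do not evaluate numerical performance. Outcome scales are treated as fixed, so standardization by estimated variances is not covered. Under dependent errors, we give only the upper bound of Proposition 5.

## Appendix A. Auxiliary lemmas and proofs

Let $P=I-\mathbf 1\mathbf 1'/T_0$, and let $\circ$ denote the entrywise product. We use $n^2/8\le D\le n^2$ throughout. The letter $Z$ denotes an array of independent standard normal variables.

### A.1 The statistic as an inner product

Let $\mathcal H$ be the space of symmetric $T_0\times T_0$ matrices with zero diagonal and zero row sums. Its dimension is $T_0(T_0-3)/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put
$$\Omega=(P\circ P)^{-1}=\frac{T_0}{T_0-2}\Big(I-\frac{\mathbf 1\mathbf 1'}{T_0(T_0-1)}\Big),\qquad\|\Omega\|_{op}\le2 .$$

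**Lemma 1.** If $S$ is symmetric with $S\mathbf 1=0$ and diagonal $s$, then
$$\Pi S=S-P\operatorname{diag}(\Omega s)P. \tag{5}$$
Consequently
$$Q(G)=\frac1D\sum_{k\ne l}\big\langle\Pi(G_kG_k'),\Pi(G_lG_l')\big\rangle. \tag{6}$$
Use (6) to define $Q$ on all matrices. Then $Q(G)=Q(PG)$, and every monomial of $Q$ involves four distinct cells. For $A$ with centered columns,
$$|Q(A)|\le8\|A\|_\diamond^4\le8\|A\|_4^4,\qquad \|A\|_\diamond^4\le|Q(A)|+\Big(\frac1K+\frac2{T_0}\Big)\|A\|_4^4. \tag{7}$$

*Proof.* Among symmetric matrices with zero row sums, $\mathcal H$ is the orthogonal complement of the matrices $P_tP_t'$, where $P_t$ is column $t$ of $P$. These have Gram matrix $P\circ P$, and $\langle S,P_tP_t'\rangle=s_t$. This gives (5). For centered $a,b$, it follows that
$$\langle\Pi(aa'),\Pi(bb')\rangle=\langle a,b\rangle^2-(a\circ a)'\Omega(b\circ b)=h(a,b),$$
which is (6). The projection annihilates matrices $a\mathbf 1'+\mathbf 1a'$, so $Q(G)=Q(PG)$. It also annihilates diagonal matrices, which gives the claim about monomials.

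Next, $DQ(A)=\|\Pi(AA')\|^2-\sum_k\|\Pi(A_kA_k')\|^2$. Both terms lie between zero and $\operatorname{tr}[(A'A)^2]\le\|A\|^4\le n^2\|A\|_4^4$. This proves the first part of (7).

Let $u_t=\sum_kA_{tk}^2$, and let $H$ be $A'A$ with its diagonal set to zero. Cauchy–Schwarz and the definition of $h$ give
$$\sum_k\|A_k\|^4\le T_0n\|A\|_4^4,\qquad \sum_tu_t^2\le Kn\|A\|_4^4,\qquad \|H\|^2\le DQ(A)+2\sum_tu_t^2. \tag{8}$$
Since $\operatorname{tr}[(A'A)^2]=\|H\|^2+\sum_k\|A_k\|^4$, the second part of (7) follows. ∎

### A.2 The objective controls its own fluctuations

For fixed $A$ and $j=1,\dots,4$, let $w_j(A)$ be the coefficient array of the $j$-linear form
$$(E_1,\dots,E_j)\mapsto Q[A,\dots,A,E_1,\dots,E_j].$$
It is indexed by $j$ cells and vanishes whenever two of them coincide.

**Lemma 2.** For every $A$ with centered columns, $\|w_j(A)\|\le C\,q(A)^{4-j}n^{-j/4}$.

*Proof.* Write $f=q(A)^4$. Let $Q_j$ be the part of $Q(A+Z)$ of degree $j$ in $Z$. Since $\mathbb EQ_j^2=\binom4j^2j!\,\|w_j(A)\|^2$, it suffices to show that
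$$\mathbb E(DQ_j)^2\le Cn^{4-j/2}f^{2-j/2}.$$

Define
$$S_k=\Pi(A_kA_k'),\qquad V_k=\Pi(A_kZ_k'+Z_kA_k'),\qquad W_k=\Pi(Z_kZ_k'),$$
and put $S=\sum_kS_k$ and $S_{-k}=S-S_k$. By (6),
$$DQ_1=4\sum_kZ_k'S_{-k}A_k,\qquad DQ_2=2\sum_k\langle S_{-k},W_k\rangle+\sum_{k\ne l}\langle V_k,V_l\rangle,$$
$$DQ_3=2\sum_{k\ne l}\langle V_k,W_l\rangle,\qquad DQ_4=\sum_{k\ne l}\langle W_k,W_l\rangle .$$
Within each sum, identify the equal terms that arise from swapping $k$ and $l$. The remaining terms contain disjoint sets of monomials and are uncorrelated. Also $\mathbb E\langle\Sigma,W_k\rangle^2=2\|\Sigma\|^2$ for fixed $\Sigma\in\mathcal H$.

The definition of $q$ gives
$$|Q(A)|\le f,\qquad \|A\|_4^4\le nf,\qquad \|A\|_{op}^2\le m\sqrt{nf}.$$
Combine these with (8) and $\|S\|^2=DQ(A)+\sum_k\|S_k\|^2$ to obtain
$$\|S\|^2+\sum_k\|S_k\|^2\le CT_0n^2f,\qquad \|H\|^2+\sum_tu_t^2\le CKn^2f,\qquad\|A\|^4\le n^3f. \tag{9}$$

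*Degree one.* We bound $\sum_k\|S_{-k}A_k\|^2$ in two ways. First,
$$\sum_k\|S_{-k}A_k\|^2\le2\|SA\|^2+2\sum_k\|S_kA_k\|^2\le CT_0n^2f\,\|A\|_{op}^2 .$$
Second, (5) gives $S_{-k}A_k=(AH)_k-P(d_k\circ A_k)$, where $d_k=\Omega\sum_{l\ne k}A_l\circ A_l$. Let $\bar u$ be the mean of the $u_t$. Then $|d_{tk}|\le2(u_t+\bar u)$ and $u_t\le\|A\|_{op}^2$, so
$$\sum_k\|S_{-k}A_k\|^2\le2\|A\|_{op}^2\|H\|^2+8\sum_t(u_t+\bar u)^2u_t\le CKn^2f\,\|A\|_{op}^2 .$$
Take the smaller bound and use $m\min(T_0,K)=n$. This gives $\mathbb E(DQ_1)^2\le Cn^{7/2}f^{3/2}$.

*Degree two.* By (9), the first sum has second moment at most $C\sum_k\|S_{-k}\|^2\le Cn^3f$. For the second, put $z_k=PZ_k$. By (5),
$$\langle V_k,V_l\rangle=2\langle A_k,A_l\rangle\langle z_k,z_l\rangle+2\langle A_k,z_l\rangle\langle A_l,z_k\rangle-4(A_k\circ z_k)'\Omega(A_l\circ z_l).$$
The entries of $\Omega$ are at most 2 in absolute value. This expression therefore has second moment at most $C(T_0\langle A_k,A_l\rangle^2+\|A_k\|^2\|A_l\|^2)$. Summing over $k\ne l$ gives $C(T_0\|H\|^2+\|A\|^4)\le Cn^3f$.

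*Degree three.* We have $\mathbb E\langle V_k,W_l\rangle^2=2\mathbb E\|V_k\|^2\le8T_0\|A_k\|^2$. The total is at most $Cn\|A\|^2\le Cn^{5/2}f^{1/2}$.

*Degree four.* We have $\mathbb E\langle W_k,W_l\rangle^2=4\dim\mathcal H\le2T_0^2$. The total is at most $Cn^2$. ∎

### A.3 Uniform error bounds

Call a collection of $T_0\times K$ arrays $e^i$ *admissible* if the vectors $(e^i_{tk})_i$ are independent across cells, and every entry has mean zero and sub-Gaussian norm at most $C\sigma$. The next lemma is the standard hypercontractive induction (O'Donnell, 2014, Ch. 9), with a vector in each cell.

**Lemma 3.** Let $e^1,\dots,e^j$ be admissible, with $j\le4$. Let $w$ be an array indexed by $j$ cells that vanishes when two cells coincide. For even $p\ge2$,
$$\Big\|\sum w(c_1,\dots,c_j)\,e^1_{c_1}\cdots e^j_{c_j}\Big\|_{L^p}\le(C\sigma\sqrt p)^j\|w\| .$$

*Proof.* Let $\zeta$ have mean zero and sub-Gaussian norm at most $s$. Let $\zeta'$ be an independent copy, and let $z$ be standard normal. The odd moments of $\zeta-\zeta'$ vanish, and its even moments are at most those of $Csz$. For any constant $a$, Jensen's inequality and Gaussian hypercontractivity then give
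$$\|a+\zeta\|_{L^p}^2\le\|a+\zeta-\zeta'\|_{L^p}^2\le\|a+Csz\|_{L^p}^2\le a^2+Cps^2 .$$

Let $F$ be a polynomial that is affine in each cell's vector. Isolating one cell, write $F=F_0+\sum_{i\le j}F_ie^i_{tk}$. Apply the last display conditionally on the other cells, and then Minkowski's inequality in $L^{p/2}$:
$$\|F\|_{L^p}^2\le\|F_0\|_{L^p}^2+Cp\sigma^2\sum_{i\le j}\|F_i\|_{L^p}^2 .$$
By induction over cells, $\|F\|_{L^p}^2$ is at most the sum of its squared coefficients, each multiplied by $(Cp\sigma^2)^{\text{degree}}$. ∎

**Lemma 4.** Take at most $N$ admissible arrays $e^i$, and let $\mathcal E$ be the convex hull of the $Pe^i$. Let $\mathcal L$ be a fixed space of matrices with centered columns, of dimension at most $r$. With probability at least $1-\delta$,
$$R(E)\le C\eta^4,\qquad\big|Q[A,\dots,A,E_1,\dots,E_j]\big|\le Cq(A)^{4-j}\eta^j \tag{10}$$
for all $A\in\mathcal L$, all $j=1,\dots,4$ and all $E,E_1,\dots,E_j\in\mathcal E$. On this event,
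$$|Q(A+E)-Q(A)|\le C\big(q(A)^3\eta+\eta^4\big). \tag{11}$$

*Proof.* For $p\ge4$, Minkowski's inequality bounds the $L^p$ norm of $\|e^i\|_4$ by $C\sigma\sqrt p$. A matrix with independent centered sub-Gaussian entries also satisfies $\|e^i\|_{op}\le C\sigma(\sqrt m+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $p$ and $u^2$ of order $\Lambda$. Markov's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\max_i\|e^i\|_4\le C\sigma\sqrt\Lambda,\qquad\max_i\|e^i\|_{op}\le C\sigma\sqrt{m\Lambda}.$$
Centering at most doubles these norms, and $R$ is convex. This proves the first part of (10).

For the second part, the arrays $w_j(A)$ with $A\in\mathcal L$ span a space of dimension at most $r^3$. Its unit sphere has a $1/2$-net of size at most $5^{r^3}$. Apply Lemma 3 and Markov's inequality, with $p$ a large multiple of $\Lambda$, to each net point and each of the at most $N^j$ tuples of arrays. With probability at least $1-\delta/2$, every $w$ in the span and every tuple then give a form of size at most $C(\sigma\sqrt\Lambda)^j\|w\|$, for each $j$. Multilinearity and invariance to centering extend this to $\mathcal E$. Lemma 2 now gives (10), and expanding $Q(A+E)$ gives (11). ∎

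### A.4 Hiding a factor in noise

**Lemma 5.** Let $X=ab'$, where the entries of $a\in\mathbb R^{T_0}$ and $b\in\mathbb R^K$ are independent, symmetric, of unit variance and bounded by $\sqrt3$. Let $s\in[0,1)$.

(i) The joint law of $(sX+\sqrt{1-s^2}\,Z^j)_{j\le J}$, with independent $Z^j$, is within total variation distance $20J\sqrt n\,s^2$ of the standard normal law. For $J=1$, the distance is also at most $400ns^4$.

(ii) If the $X_f$ are independent matrices of this form and $\sum_fs_f^2\le1/2$, then $\sum_fs_fX_f+(1-\sum_fs_f^2)^{1/2}Z$ is within distance $1600n\sum_fs_f^4$ of $Z$.

*Proof.* (i) Stack $J$ identical copies of $X$ into $\zeta\in\mathbb R^{Jn}$, and let $\tilde X=\tilde a\tilde b'$ be an independent copy of $X$. Let $\chi^2(s)$ be the chi-squared divergence from the standard normal law. Expanding in the orthonormal Hermite polynomials $h_{\mathbf v}$ and using Mehler's formula gives
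$$1+\chi^2(s)=\sum_{\mathbf v}s^{2|\mathbf v|}\big(\mathbb Eh_{\mathbf v}(\zeta)\big)^2\le(1-s^4)^{-Jn/2}\,\mathbb E\exp\Big(\frac{Js^2}{1-s^4}\langle X,\tilde X\rangle\Big).$$
Here $\langle X,\tilde X\rangle=\langle a,\tilde a\rangle\langle b,\tilde b\rangle$. The two factors are independent and sub-Gaussian, with variance proxies $9T_0$ and $9K$. Therefore
$$\mathbb Ee^{u\langle X,\tilde X\rangle}\le\mathbb Ee^{9T_0u^2\langle b,\tilde b\rangle^2/2}\le(1-81nu^2)^{-1/2}\qquad\text{if }81nu^2<1 .$$
At $s_0^4=1/(400J^2n)$, these bounds give $\chi^2(s_0)\le1$.

The vector $\zeta$ has mean zero, so the series for $\chi^2$ starts at $|\mathbf v|=2$. Hence $\chi^2(s)\le(s/s_0)^4$ for $s\le s_0$. If $J=1$, the moments of $X$ agree with Gaussian moments through order three, and so $\chi^2(s)\le(s/s_0)^8$. Total variation distance is at most $\sqrt{\chi^2}$. For $s>s_0$, both claimed bounds exceed one.

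(ii) Split off $Z/\sqrt2$ from the Gaussian part, and replace the $X_f$ by independent Gaussian matrices one at a time. Each replacement costs at most the distance in (i) with $J=1$ and $s^2=s_f^2/(s_f^2+1/2)\le2s_f^2$. Sum these costs. ∎

We also use Theorem 8 of Carbery and Wright (2001). If $F$ is a nonzero polynomial of degree at most 8 in a random vector with a log-concave density, then
$$\mathbb P\big(|F|\le u\,\mathbb E|F|\big)\le Cu^{1/8}\qquad\text{for all }u>0 .$$

**Lemma 6.** In model (1), with probability at least $0.97$,
$$|Q(\mu)|\ge c\sum_f\lambda_f^4,\qquad c\le\|\mu\|_4\le C .$$
The first inequality alone holds with probability at least $0.99$. The same is true when $d=\lambda_1=1$ and $b_1$ consists of random signs.

*Proof.* The summands in (1) are independent, and each has centered, uncorrelated entries. Every monomial of $Q$ uses four distinct cells. Only terms that take all four entries from the same summand therefore contribute to $\mathbb EQ(\tilde\mu)$. We have $\mathbb EQ(Z)=0$ and
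$$\mathbb EQ(ab')=\frac{\mathbb E\|\Pi(aa')\|^2}{T_0(T_0-3)}=\frac{2\dim\mathcal H}{T_0(T_0-3)}=1 .$$
Hence $\mathbb EQ(\mu)=\sum_f\lambda_f^4$. Also $(1-1/T_0)^2\le\mathbb E\|\mu\|_4^4\le C$. Apply the Carbery–Wright inequality to $Q(\mu)$ and $\|\mu\|_4^4$, and Markov's inequality to the latter. With random signs, both quantities depend only on $a_1$, so the same argument applies. ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** Put $e^i=\varepsilon_1-\varepsilon_i$. Then $Q(G(\gamma))=Q(A(\gamma)+\sum_i\gamma_ie^i)$. The added noise has independent centered cells, and $Q$ is affine in each cell by Lemma 1. ∎

**Proof of Proposition 2.** Write $x=x(\gamma)$ and $A=A(\gamma)$. The index condition gives $\|Aw\|^2\ge K^2T_0\xi\|x\|^2$, so
$$\|A\|_{op}^2\ge n\xi\|x\|^2. \tag{12}$$
It follows that $\xi\|x\|^2\le\|A\|_\diamond^2\le\|A\|_4^2\le M^2\|x\|^2$. The value of $B$ follows from $|x\cdot\mu_{Tk}|\le M\|x\|$, and that of $\rho$ from (7). ∎

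**Proof of Theorem 1.** Apply Lemma 4 with $e^i=\varepsilon_1-\varepsilon_i$ and $\mathcal L=\operatorname{span}\{A^i\}$. Fix $\gamma$, and put $u=q(G(\gamma))$ and $v=q(A(\gamma))$. The function $R^{1/4}$ is a norm, so (10) gives $|R(A+E)-R(A)|\le C(v^3\eta+\eta^4)$. Together with (11),
$$|u^4-v^4|\le C(v^3\eta+\eta^4).$$
If $v\ge\eta$, then $|u-v|\le|u^4-v^4|/v^3\le C\eta$. If $v<\eta$, then $u\le C\eta$. This proves (2).

Under Assumption 2, $A(\gamma^*)=0$. Hence
$$q(A(\hat\gamma))\le q(G(\hat\gamma))+C\eta\le q(G(\gamma^*))+C\eta\le C\eta .$$
Assumption 3 gives $q(A(\hat\gamma))^4\ge(\rho+1/n)\|A(\hat\gamma)\|_4^4$, and (3) follows. Finally,
$$\|A(\hat\gamma)\|_{op}^2\le m\sqrt n\,q(A(\hat\gamma))^2\le Cm\sigma^2\Lambda .$$
Combining this with (12) proves the last claim. ∎

**Proof of Theorem 2.**

*Common construction.* Choose a donor $j^*\in\{2,3\}$ to be the treated unit's twin. Give both units zero loadings and $N(0,\sigma^2)$ errors. Each other donor $j$ has loading $\sigma\theta$ on its own factor $\mu^j=P\tilde\mu^j$, and $N(0,\sigma^2(1-\theta^2))$ errors. Choose fixed effects so that its pre-treatment data are
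$$\sigma\big(\theta\tilde\mu^j+\sqrt{1-\theta^2}\,Z^j\big).$$
All other fixed effects are zero, and all errors are independent. Assumptions 1 and 2 hold with $r=N-2$.

For $x$ in the simplex over the non-twin donors, write $\mu_x=\sum_jx_j\mu^j$. Put $\nu=\min_x\|\mu_x\|_4$. If $j^*=2$, set all post-treatment factors to $B\nu$. If $j^*=3$, set donor 2's post-treatment factor to $B\nu$ and the others to zero. The second inequality of Assumption 3 then holds. For every $k$,
$$|\mathrm{Bias}_k(\tilde\gamma)|=\sigma\theta B\nu\times\begin{cases}|1-\tilde\gamma_2|,&j^*=2,\\ |\tilde\gamma_2|,&j^*=3.\end{cases}$$

Let $\mathbb P_0$ be the law under which all pre-treatment observations are independent $N(0,\sigma^2)$. At least one of the events $\{|1-\tilde\gamma_2|\ge1/2\}$ and $\{|\tilde\gamma_2|\ge1/2\}$ has $\mathbb P_0$-probability at least $1/2$. Choose $j^*$ accordingly. We will draw the factors at random so that the law of the pre-treatment data is within distance $0.01$ of $\mathbb P_0$. Then
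$$\mathbb P\Big(\min_k|\mathrm{Bias}_k(\tilde\gamma)|\ge\sigma\theta B\nu/2\Big)\ge0.49. \tag{13}$$

*Part (ii).* There is one non-twin donor. Draw its factor as in the statement, and take $\theta=\frac1{20}(1+n\sum_f\lambda_f^4)^{-1/4}$. Lemma 5(ii), with $s_f=\theta\lambda_f$, bounds the distance to $\mathbb P_0$ by $0.01$. By Lemma 6, with probability at least $0.97$ we have $\nu\ge c$ and Assumption 3 holds with $\rho=c_0\sum_f\lambda_f^4$. Combine this with (13).

*Part (i).* Let $C_N\ge1$ be a large constant chosen below. Set $\lambda^4=C_N(\rho+1/n)$ if this is less than $1/16$, and set $\lambda=1$ otherwise. In both cases,
$$1\le n\lambda^4\le16C_N(1+n\rho).$$
Draw one matrix $X=ab'$ as in (1). With independent standard normal arrays $\tilde Z^j$, set
$$\tilde\mu^j=\lambda X+\sqrt{1-\lambda^2}\,\tilde Z^j,\qquad\theta^2=\frac1{2000N\sqrt{n\lambda^4}} .$$
Lemma 5(i), with $s=\theta\lambda$ and $J=N-2$, bounds the distance to $\mathbb P_0$ by $0.01$. Moreover, $\theta\ge c_N(1+n\rho)^{-1/4}$.

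It remains to show that, with probability at least $0.97$,
$$\nu\ge c_N\qquad\text{and}\qquad|Q(\mu_x)|\ge\rho\|\mu_x\|_4^4\quad\text{for all }x. \tag{14}$$
By Lemma 6, $|Q(X)|\ge c$ with probability at least $0.99$. Condition on such an $X$. By (7) and the boundedness of its entries, $c\le\|PX\|_4\le6$ and $q(PX)\le C$. If $\lambda=1$, then $\mu_x=PX$, and (14) holds for $\rho\le c_0$ once $c_0$ is small enough.

Suppose instead that $\lambda<1/2$, so that $n>16C_N$. Apply Lemma 4 to the arrays $\sqrt{1-\lambda^2}\,\tilde Z^j$, with $\mathcal L=\operatorname{span}\{PX\}$, $\sigma=1$ and $\delta=0.01$. The corresponding $\Lambda$ depends only on $N$, and $\eta^4=\Lambda^2/n\le\Lambda^2\lambda^4/C_N$. With probability at least $0.99$, for all $x$,
$$|Q(\mu_x)|\ge c\lambda^4-C(\lambda^3\eta+\eta^4),\qquad\|\mu_x\|_4^4\le C\Lambda^2 .$$
Since $\lambda^4\ge C_N\rho$, the second part of (14) holds when $C_N$ is large.

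Each of $\langle P\tilde Z^i,P\tilde Z^j\rangle/n$ and $\langle PX,\tilde Z^j\rangle/n$ has variance at most $C/n$. For large $C_N$, Chebyshev's inequality puts all of them within $1/(48N)$ of their means with probability at least $0.99$. Then
$$\|\mu_x\|_4^2\ge\frac{\|\mu_x\|^2}n\ge\frac9{16}\|x\|^2-\frac3{48N}\ge\frac1{2N}.$$
This proves (14).

The events in (13) and (14) hold together with probability at least $0.46$. Some fixed realization of the factors therefore satisfies (14) and gives the event in (13) conditional probability at least $0.45$. That realization is the required model. ∎

**Proof of Proposition 3.** Write $G=G(\gamma)$ and $E^*=G(\gamma^*)\in\mathcal E$. Homogeneity of $Q$ and convexity of $R$ give
$$\langle g(\gamma),\gamma-\gamma^*\rangle\ge4|Q(G)|-4\big|Q[G,G,G,E^*]\big|+R(G)-R(E^*).$$
By (10) and (2), the two subtracted terms total at most $C(q(G)^3\eta+\eta^4)$. Young's inequality gives (4).

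On $\Delta$, the entries of $G$ are at most $\hat U$ in absolute value, so $R(G)\le2\hat U^4$. Since $R^{1/4}$ is a norm,
$$|\langle V,G^i\rangle|\le4R(G)^{3/4}R(G^i)^{1/4}\le8\hat U^4 .$$
Polarizing (7) gives $|Q[G,G,G,G^i]|\le C\hat U^4$. Thus $\|g(\gamma)\|\le C\sqrt N\hat U^4$.

With step size $s$, the iterates satisfy
$$\|\gamma^{j+1}-\gamma^*\|^2\le\|\gamma^j-\gamma^*\|^2-2s\langle g(\gamma^j),\gamma^j-\gamma^*\rangle+s^2\|g(\gamma^j)\|^2 .$$
Summing shows that some iterate has $\langle g(\gamma^j),\gamma^j-\gamma^*\rangle\le C\hat U^4\sqrt{N/J}\le C\eta^4$. By (4), its objective is at most $C\eta$. The best iterate therefore has $q(A)\le C\eta$ by (2), and (3) follows as before. ∎

**Proof of Theorem 3.** (i) The columns of $G(\gamma^*)$ are independent, and each has exchangeable entries. Hence $p(\gamma^*)$ is a valid permutation $p$-value.

(ii) Fix $G=G(\gamma)$ and put $S_k=\Pi(G_kG_k')$. Permutations of the periods act orthogonally on $\mathcal H$ and commute with $\Pi$. For $T_0\ge4$, this action is the nontrivial irreducible representation indexed by the partition $(T_0-2,2)$ (Diaconis, 1988). By Schur's lemma, a uniformly permuted $S_k$ has mean zero and covariance $\|S_k\|^2I/\dim\mathcal H$. Writing $G^\pi$ for the permuted matrix and using (8),
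$$\mathbb E_\pi Q(G^\pi)^2=\frac4{D^2}\sum_{k<l}\frac{\|S_k\|^2\|S_l\|^2}{\dim\mathcal H}\le\frac{C\|G\|_4^8}{n^2}.$$
By Markov's inequality, every $\gamma\in\hat\Gamma$ has $|Q(G)|\le C\delta^{-1/2}\|G\|_4^4/n$.

Let $A=A(\gamma)$. By (7), $\|A\|_{op}^4/(nm^2)\le|Q(A)|+3\|A\|_4^4/m$. Since $\rho\ge1/m$, it follows that $q(A)^4\le6|Q(A)|$. On the event of Lemma 4, every $\gamma\in\hat\Gamma$ therefore satisfies
$$|Q(A)|\le C\delta^{-1/2}\Big(\frac{|Q(A)|}{n\rho}+\eta^4\Big)+C|Q(A)|^{3/4}\eta .$$
The condition on $n\rho$ and Young's inequality give $|Q(A)|\le C\delta^{-1/2}\eta^4$. Assumption 3 completes the proof. ∎

**Proof of Proposition 4.** Let $d_*$ be the largest value of
$$\big|Q[G^{i_1},\dots,G^{i_4}]-Q[A^{i_1},\dots,A^{i_4}]\big|$$
over quadruples of donors. By polarization, $d_*\le C\max|Q(A+e)-Q(A)|$. The maximum is over at most $16N^4$ pairs $(A,e)$, each a signed sum of four pairs $(A^i,e^i)$.

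Each such $A$ has $q(A)\le CU$. Lemma 2 thus gives $\|w_j(A)\|\le CU^{4-j}n^{-1/2}$ for $j\ge2$. The same bound holds for $j=1$, because $\sum_k\|S_{-k}A_k\|^2\le\|A\|^6\le Cn^3U^6$. Lemma 3 and a union bound give
$$d_*\le C(U+\bar\sigma)^3\bar\sigma/\sqrt n$$
with probability at least $1-\delta$.

The interior condition supplies oracle weights, at which the program's objective is at most $d_*$. Hence $\hat A=A(\hat\gamma^{lp})$ satisfies $|Q[A^{i_1},A^{i_2},A^{i_3},\hat A]|\le2d_*$ for all triples. If $\hat A\ne0$, choose $\gamma\in\Delta$ with $A(\gamma)=\kappa\hat A/\|\hat A\|_4$. Averaging each of the first three arguments with these weights gives
$$\kappa^3\rho\,\|\hat A\|_4\le\frac{\kappa^3|Q(\hat A)|}{\|\hat A\|_4^3}\le2d_* .$$
The second inequality of Assumption 3 completes the proof. ∎

**Proof of Proposition 5.** Set $\eta=\max_i\|\varepsilon_i\|_\diamond$, so that $\|E(\gamma)\|_\diamond\le2\eta$ on $\Delta$. Since $m^2\ge n$, we have $R(E)\le2\|E\|_\diamond^4$. Polarizing (7) gives
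$$|Q[G_1,\dots,G_4]|\le C\prod_j\|G_j\|_\diamond$$
for any four matrices with centered columns. The second part of (7) and $\rho\ge1/\min(T_0,K)$ give $\|A(\gamma)\|_\diamond^4\le4|Q(A(\gamma))|$.

Thus (10) holds deterministically for every $A=A(\gamma)$, with this value of $\eta$. The proof of Theorem 1 gives $q(A(\hat\gamma))\le C\eta$, and Assumption 3 gives the result. ∎
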